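\documentclass[11pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\tbx}{\tilde{\mathbf x}}
\newcommand{\by}{\mathbf y}
\newcommand{\bw}{\mathbf w}
\newcommand{\bW}{\mathbf W}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bS}{\mathbf S}
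\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bom}{\boldsymbol\omega}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Distribution-Free Width of Two-Layer ReLU Networks Trained by Gradient Descent for Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how wide a two-layer ReLU network must be for early-stopped gradient descent (GD) to match kernel regression under every bounded covariate distribution. Let $\eps_n$ be the critical population rate of the Neural Tangent Kernel (NTK) at sample size $n$, and let $d$ be the input dimension. Yang and Li proved that the risk is $\mathcal O(\eps_n^2)$ when the width satisfies $m\gtrsim d^{5/2}\eps_n^{-25}$. For the same network, learning rate, stopping rule and target class, we prove that $m\gtrsim\eps_n^{-6}$ is enough. This condition involves neither $d$ nor a logarithm, and it is optimal up to a constant factor, both at the parametric rate and under polynomial eigenvalue decay. For narrower networks we obtain the risk bound $\mathcal O(\eps_n^2+m^{-1/3})$, whose second term is also attained. The main new tool is a dimension-free bound on the label noise that reaches the gradient through changes of the activation patterns.
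\end{abstract}

\section{Introduction}
A sufficiently wide neural network trained by gradient descent (GD) behaves like a kernel method with the Neural Tangent Kernel (NTK)~\cite{Jacot}. This observation underlies many guarantees for the optimization~\cite{Du,AllenZhu} and the generalization~\cite{Arora,JiTelgarsky} of over-parameterized networks.

For nonparametric regression with noisy responses, it gives trained networks that converge at the rate of kernel regression. Early results of this kind restrict the covariate distribution~\cite{Hu,Suh,Li}. Yang and Li~\cite{YangLi} (see also~\cite{YangICML}) removed these restrictions for bounded covariates. They showed that an early-stopped two-layer ReLU network has risk $\mathcal O(\eps_n^2)$, where $\eps_n$ is the critical population rate of the NTK. Their theorem needs $m\gtrsim d^{5/2}\eps_n^{-25}$ neurons, which is of order $n^{6.25}$ or more.

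How much of this width is needed? We show that the distribution-free answer is $\eps_n^{-6}$, up to a constant factor. A constant multiple of $\eps_n^{-6}$ neurons suffices for every bounded distribution in every dimension, and no width of smaller order has this property. The threshold always lies between the orders $n^{3/2}$ and $n^3$.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:summary} compares our results with earlier work. Section~\ref{sec:training} specifies the training. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:roadmap} and the appendices.

\vspace{0.1in}\noindent\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for Euclidean, Hilbert space and operator norms. A collection of weight vectors is treated as one long vector. The norm of $L^2(Q)$ is $\|\cdot\|_Q$. For the empirical distribution $P_n$ we write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$, and we identify a function with its vector of values on the sample. The positive constants $C,c,n_0$, and those implied by $\lesssim$ and $\asymp$, may change between occurrences. Unless stated otherwise, they depend only on the parameters $u_0,\mu_0,\sigma_0,\kappa$ introduced below. In particular, they do not depend on $d$ or on the covariate distribution. Further dependence is shown by a subscript.

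\section{Problem Setup}\label{sec:setup}
The model is that of~\cite{YangLi}, except that the covariates need not have a density.

\subsection{Two-Layer Neural Network}
For $\bx\in\RR^d$ let $\tbx=(\bx,1)$. The covariates $\bS=\{\bx_i\}_{i=1}^n$ are drawn i.i.d.\ from a Borel probability measure $P$ on $\cX=\{\bx\colon\|\tbx\|\le u_0\}$, where $u_0>1$. The responses are $y_i=f^*(\bx_i)+\xi_i$. The noise variables are i.i.d., independent of $\bS$, and satisfy $\E e^{\lambda\xi_i}\le e^{\lambda^2\sigma_0^2/2}$ for all real $\lambda$, where $\sigma_0>0$. We collect them in vectors $\by$ and $\bxi$. The network of even width $m$ is
\begin{equation}\label{eq:net}
f(\bW,\bx)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{\bw_r^\top\tbx,0\},\qquad \bW=(\bw_r)_{r=1}^m,\quad \bw_r\in\RR^{d+1},\quad a_r\in\{-1,1\}.
\end{equation}

\subsection{Kernel and Kernel Regression for Nonparametric Regression}
Put $\psi_{\bw}(\bx)=\tbx\,\ind{\bw^\top\tbx\ge0}$. With $\bw$ a centered isotropic Gaussian vector, the NTK of~\eqref{eq:net} is
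\begin{equation}\label{eq:K}
K(\bx,\bx')=\E_{\bw}\big[\psi_{\bw}(\bx)^\top\psi_{\bw}(\bx')\big]=\frac{\tbx^\top\tbx'}{2\pi}\big(\pi-\angle(\tbx,\tbx')\big).
\end{equation}
Let $\cH_K$ be its reproducing kernel Hilbert space (RKHS), and let $K_{\bx}=K(\cdot,\bx)$. The integral operator $T_K$ on $L^2(P)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and the matrix $(K(\bx_i,\bx_j)/n)_{i,j}$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n$. Since $K(\bx,\bx)=\|\tbx\|^2/2$, each sequence has sum in $[1/2,u_0^2/2]$.

\vspace{0.1in}\noindent\textbf{The regression task.}
The target $f^*$ lies in the ball $\cH_K(\mu_0)$ of radius $\mu_0>0$, and the risk of an estimator $\hat f$ is $\|\hat f-f^*\|_P^2$. Taking $\cX$ to be a ball loses nothing, because an RKHS function on a subset extends with the same norm. The benchmark is early-stopped kernel regression, which has risk $\mathcal O(\eps_n^2)$~\cite{RWY}. This rate is minimax optimal under a polynomial eigenvalue decay rate (EDR), that is, when $\lambda_j\asymp j^{-2\alpha}$ with $\alpha>1/2$.

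\section{Summary of Main Results}\label{sec:summary}
Theorem~\ref{thm:main} gives the conclusion of the main theorem of~\cite{YangLi} under the condition $m\gtrsim\eps_n^{-6}$. It also removes the term $2/n$ from the failure probability. Under a polynomial EDR, the width drops from $d^{5/2}n^{25\alpha/(2\alpha+1)}$ to $n^{6\alpha/(2\alpha+1)}$. Table~\ref{tab} lists the closest results.

\begin{table}[t]
\centering
\caption{Widths at which ReLU networks trained by GD are proved to attain the kernel rate for targets in the RKHS of their NTK.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Work}&\textbf{Network}&\textbf{Covariates}&\textbf{Width}\\\hline
\cite{Hu,Suh}&two-layer, deep&uniform on the sphere&$\mathrm{poly}(n,1/\hat\lambda_n)$\\\hline
\cite{YangLi}&two-layer&bounded&$d^{5/2}\eps_n^{-25}$\\\hline
\cite{Zhou}&deep&on the sphere&at least $d^3\eps_n^{-14}$\\\hline
Theorem~\ref{thm:main}&two-layer&bounded&$\eps_n^{-6}$, optimal by Theorems~\ref{thm:lower1} and~\ref{thm:lower2}\\\hline
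\end{tabular}
\end{table}

\vspace{0.1in}\noindent\textbf{Optimality of the width.}
Theorem~\ref{thm:lower1} gives distributions with $\eps_n^2\asymp1/n$ on which every width $o(\eps_n^{-6})$ misses the rate. Theorem~\ref{thm:lower2} shows that the threshold cannot be lowered at nonparametric rates either, even if the polynomial EDR is prescribed. Both are worst-case statements: the hard distribution depends on $n$, and the training time is bounded. A particular regular distribution may need fewer neurons.

\vspace{0.1in}\noindent\textbf{Further discussion of the literature.}
Zhou et al.~\cite{Zhou} treat deep ReLU networks and general source conditions, with bounded responses. Their linearization step alone assumes $m\gtrsim d^3(\eta T)^7$ for $T$ steps of size $\eta$, which gives the entry in Table~\ref{tab} at $\eta T\asymp\eps_n^{-2}$. Kuzborskij and Szepesv\'ari~\cite{KS} study Lipschitz targets at a width of degree at least six in $n$, and ask whether optimal rates are possible at much smaller widths. For smooth activations and targets in the RKHS, Nguyen and M\"ucke~\cite{NM} need only $\eps_n^{-2}$ neurons, up to logarithms and powers of $d$. Our lower bounds show that this does not carry over to the ReLU network~\eqref{eq:net}.

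The exponent six also appears in a recent sufficient condition of Yang and Li~\cite{YangLiAtt}, namely $m\gtrsim d\log m/\eps_n^6$. That result concerns a different estimator, with channel attention built from an auxiliary sample and output weights started at zero. Its target class and its $\eps_n$ belong to a much smoother kernel, and it does not cover~\eqref{eq:net} or the ball $\cH_K(\mu_0)$.

\section{Training by Gradient Descent}\label{sec:training}
We use the symmetric initialization of~\cite{Chizat,YangLi}. For $r\in[m/2]$, draw $\bw_{2r}(0)\sim N(\mathbf 0,\kappa^2\mathbf I_{d+1})$ and a uniform sign $a_{2r}$, independently of each other and of the data. Here $0<\kappa\le1$. Set $\bw_{2r-1}(0)=\bw_{2r}(0)$ and $a_{2r-1}=-a_{2r}$, so that $f(\bW(0),\cdot)=0$. The signs stay fixed. Writing $f_t=f(\bW(t),\cdot)$, GD on the loss $L(\bW)=\frac12\|f(\bW,\cdot)-\by\|_n^2$ is
\begin{equation}\label{eq:GD}
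\bw_r(t+1)=\bw_r(t)-\frac{\eta a_r}{n\sqrt m}\sum_{i=1}^n\big(f_t(\bx_i)-y_i\big)\psi_{\bw_r(t)}(\bx_i).
\end{equation}
Throughout, the learning rate is any $\eta\in(0,2/u_0^2)$.

\section{Main Results}\label{sec:main}
\subsection{Kernel Complexity}
The population and empirical kernel complexities~\cite{Mendelson,BBM} are
\[
R_K(\eps)=\Big(\frac1n\sum_j\min\{\lambda_j,\eps^2\}\Big)^{1/2},\qquad \hat R_K(\eps)=\Big(\frac1n\sum_j\min\{\hat\lambda_j,\eps^2\}\Big)^{1/2}.
\]
The critical rates are the positive solutions of $\sigma_0R_K(\eps_n)=\eps_n^2$ and $\sigma_0\hat R_K(\hat\eps_n)=\hat\eps_n^2$. The stopping time of~\cite{YangLi}, which follows~\cite{RWY}, is
\[
\hat T=\min\big\{t\ge1\colon \hat R_K((\eta t)^{-1/2})>(\sigma_0\eta t)^{-1}\big\}-1=\big\lfloor1/(\eta\hat\eps_n^2)\big\rfloor .
\]
The ratio $R_K(\eps)/\eps$ is nonincreasing. Hence
\begin{equation}\label{eq:compare}
\sigma_0R_K(\eps)=a\eps^2\quad\Longrightarrow\quad \eps_n\text{ lies between }\eps\text{ and }a\eps .
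\end{equation}
Together with $\sum_j\lambda_j\in[1/2,u_0^2/2]$, the same monotonicity gives
\begin{equation}\label{eq:basic}
\eps_n^4\le\frac{\sigma_0^2u_0^2}{2n},\qquad \tau\le\sum_j\min\{\lambda_j,\tau\}\le\frac{n\tau^2}{\sigma_0^2}\quad\text{for }\eps_n^2\le\tau\le\frac12 .
\end{equation}
In particular $n\tau\ge\sigma_0^2$ for such $\tau$. The empirical versions of~\eqref{eq:compare} and~\eqref{eq:basic} hold as well.

\subsection{Main Results}
\begin{theorem}\label{thm:main}
For every $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. Let $d$, $P$ and $f^*\in\cH_K(\mu_0)$ be arbitrary, let $n\ge C_\beta$, and suppose that
\[
m\ge C_\beta\,\eps_n^{-6}.
\]
Then, with probability at least $1-\beta\exp(-cn\eps_n^2)$ over the data and the initialization, $C_\beta^{-1}\le\eta\hat T\eps_n^2\le C_\beta$ and
\[
\|f_t-f^*\|_P^2\le\frac{C_\beta}{\eta t}\qquad\text{for all }1\le t\le\hat T .
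\]
In particular, for any $a\in(0,1]$, the risk is at most $C_\beta^2\eps_n^2/a$ at all steps $t\in[a\hat T,\hat T]$.
\end{theorem}

\begin{corollary}[Polynomial EDR]\label{cor}
Suppose that $\lambda_j\asymp j^{-2\alpha}$ with $\alpha>1/2$, that $n\ge n_0$, and that $m\ge Cn^{6\alpha/(2\alpha+1)}$. With probability at least $1-\exp(-cn^{1/(2\alpha+1)})$,
\[
\eta\hat T\asymp n^{\frac{2\alpha}{2\alpha+1}},\qquad\|f_{\hat T}-f^*\|_P^2\lesssim n^{-\frac{2\alpha}{2\alpha+1}}.
\]
Here the constants also depend on $\alpha$ and on the constants in the EDR.
\end{corollary}

Both follow from a bound that also covers narrower networks. Define
\[
\err(\tau)=C\exp(-cn\tau)+C\exp(-cm\tau^2).
\]

\begin{theorem}\label{thm:general}
There is a constant $c_0\in(0,1/2]$, and for each $A\ge1$ a constant $C_A$, such that the following holds for all $d$, $P$ and $f^*\in\cH_K(\mu_0)$. If $\eps_n^2\le\tau\le c_0$ and $m\ge C_A\tau^{-3}$, then with probability at least $1-\err(\tau)$,
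\[
\|f_t-f^*\|_P^2\le\frac{C_A}{\eta t}\qquad\text{for all }1\le t\le\frac A{\eta\tau}.
\]
\end{theorem}

For large $n$ and $m$, the choice $\tau=C(\eps_n^2+m^{-1/3})$ and $t=\lfloor1/(\eta\tau)\rfloor$ gives risk $\mathcal O(\eps_n^2+m^{-1/3})$.

We turn to the lower bounds. In these two theorems and their proofs, $d\ge1$ and $\eta$ are fixed, and constants may depend on them. The noise is any noise allowed in Section~\ref{sec:setup}.

\begin{theorem}\label{thm:lower1}
For every $n\ge n_0$, every even $m$ and every $T\ge1$, there are an absolutely continuous $P$ with $\eps_n^2\asymp1/n$ and a target $f^*\in\cH_K(\mu_0)$ such that, with probability at least $0.9$,
\[
\min_{0\le t\le T}\|f_t-f^*\|_P^2\ge c\min\big\{m^{-1/3},(\eta T)^{-2/3}\big\}.
\]
\end{theorem}

Taking $\eta T\asymp\sqrt m$ shows that the term $m^{-1/3}$ is attained. Moreover, $\eta\hat T\le n/\sigma_0^2$ by~\eqref{eq:basic}. Taking $\eta T=n/\sigma_0^2$ therefore shows that, whenever $m=o(\eps_n^{-6})$, the best risk up to time $\hat T$ exceeds $\eps_n^2$ by a factor tending to infinity.

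\begin{theorem}\label{thm:lower2}
Let $P_0$ be a distribution on $\cX$ that gives zero mass to every affine hyperplane. Suppose that its critical rate $\eps_{0,n}$ satisfies $n\eps_{0,n}^2\ge\log n$ for large $n$. For every $M\ge1$ there is $c_M>0$ with the following property. For each large $n$ there are a distribution $P$ with $\eps_n\asymp\eps_{0,n}$ and a target $f^*\in\cH_K(\mu_0)$ such that, at width $m=2\lceil c_M\eps_{0,n}^{-6}\rceil$,
\[
\|f_t-f^*\|_P^2\ge M\eps_n^2\qquad\text{for all }0\le t\le M/(\eta\eps_n^2),
\]
with probability tending to one. If $P_0$ has a polynomial EDR, then $P$ can be chosen with the same EDR, uniformly in $n$. If $P_0$ is absolutely continuous, then $P$ can instead be chosen absolutely continuous.
\end{theorem}

Since $M$ is arbitrary, the width conditions of Theorem~\ref{thm:main} and Corollary~\ref{cor} cannot be replaced by conditions of smaller order at any EDR realized by such a $P_0$. For example, the uniform distribution on $\cX$ has $2\alpha=(d+1)/d$~\cite{Li,YangLi}. The optimal threshold over all distributions with this EDR is thus $n^{3(d+1)/(2d+1)}$.

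\section{Roadmap of Proofs}\label{sec:roadmap}
This section proves the upper bounds, using three auxiliary results proved in Appendix~\ref{app:proofs}. The lower bounds are proved in Appendix~\ref{app:lower}. The labels (T1)--(T6) refer to the standard facts listed in Appendix~\ref{app:tools}.

\subsection{A Uniform Bound on the Noise Seen by One Neuron}
When a neuron moves from $\bw$ to $\bw+\bz$, it changes its activation on some samples, and the noise in those samples alters its gradient. GD chooses $\bz$ after seeing the noise, so we need a bound that is uniform in $\bz$.

\begin{theorem}\label{thm:neuron}
Fix any $\bx_1,\dots,\bx_n\in\cX$ and $\tau\in[\sigma_0^2/n,1/2]$. Let $\bg\sim N(\mathbf 0,\mathbf I_n)$, and define
\[
G(\bw,\bz)=\Big\|\frac1n\sum_{i=1}^ng_i\big(\psi_{\bw+\bz}(\bx_i)-\psi_{\bw}(\bx_i)\big)\Big\|,\qquad
H(\bw)=\E_{\bg}\sup_{\bz\in\RR^{d+1}}\Big(G(\bw,\bz)^2-\frac{\|\bz\|^2}\tau\Big).
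\]
Then $0\le H\le u_0^2$, and $\E H(\bw)\le C\tau^2$ for $\bw\sim N(\mathbf 0,\kappa^2\mathbf I_{d+1})$.
\end{theorem}

A union bound over all halfspaces would lose a factor $d\log n$ here. We use instead that a ball of radius $\rho$ around a Gaussian vector shatters $j$ given points with probability at most $(\rho/\kappa)^j$, whatever the points and the dimension.

\subsection{Basic Definitions}
Define the tangent features, the associated linear map, and its empirical adjoint by
\[
\phi_{\bW}(\bx)=m^{-1/2}\big(a_r\psi_{\bw_r}(\bx)\big)_{r=1}^m,\qquad J_{\bW}\bv=\phi_{\bW}(\cdot)^\top\bv,\qquad J_{\bW}^*\bg=\frac1n\sum_ig_i\phi_{\bW}(\bx_i).
\]
Operator norms of these maps refer to $L^2(P_n)$. Write $\phi_t$ and $J_t$ when $\bW=\bW(t)$, and put $\bD(t)=\bW(t)-\bW(0)$ and $\zeta_t=f_t-f^*$. Then~\eqref{eq:GD} reads $\bD(t+1)=\bD(t)-\eta J_t^*(\zeta_t-\bxi)$. For any weights,
\begin{equation}\label{eq:segment}
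f(\bW',\cdot)-f(\bW,\cdot)=\bar J_{\bW,\bW'}(\bW'-\bW),\qquad\bar J_{\bW,\bW'}=\int_0^1J_{\bW+s(\bW'-\bW)}\,\mathrm ds .
\end{equation}

Neuron $r$ \emph{flips} at $\bx$ if $\ind{\bw_r^\top\tbx\ge0}\ne\ind{\bw_r(0)^\top\tbx\ge0}$. Let $p(\bW,\bx)$ be the fraction of neurons that flip at $\bx$. This fraction is nondecreasing along the segment from $\bW(0)$ to $\bW$. With $\bD=\bW-\bW(0)$, we therefore have
\begin{equation}\label{eq:flip}
\|\phi_{\bW}(\bx)-\phi_0(\bx)\|^2\le u_0^2\,p(\bW,\bx),\qquad|f(\bW,\bx)-J_0\bD(\bx)|^2\le u_0^2\,p(\bW,\bx)\|\bD\|^2 .
\end{equation}

\begin{definition}
The weights $\bW$ are \emph{$(\Gamma,\tau)$-regular} if $\E_{P_n}p(\bW,\bx)\le\Gamma\tau$ and $\|(J_{\bW}-J_0)^*\bxi\|\le\Gamma\tau$.
\end{definition}

The first condition alone bounds $\|(J_{\bW}-J_0)^*\bxi\|$ only by $\mathcal O(\sqrt\tau)$. Theorem~\ref{thm:neuron} supplies the improvement to $\mathcal O(\tau)$.

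\subsection{Detailed Roadmap and Key Results}\label{sec:key}
\subsubsection{Summary of the approach}
We show that all weights in a large ball around $\bW(0)$ are regular. Regularity keeps GD within constant distance of a reference point whose linearization approximates $f^*$, and bounds the error averaged over time. An approximate descent inequality then passes from the average to each iterate without a logarithmic loss. Unlike~\cite{YangLi}, we never approximate the kernel or the network in the supremum norm.

Several ingredients are borrowed. Tracking the distance to a reference point sampled from an infinite-width model follows Ji and Telgarsky~\cite{JiTelgarsky} and Ji, Li and Telgarsky~\cite{JLT}. The count of $\mathcal O(m^{2/3})$ flips in a Euclidean ball of constant radius appears in~\cite{AllenZhu,JLT}. The linearized model is handled by local Rademacher complexity~\cite{BBM}, as in~\cite{RWY,YangLi}, and by the effective dimension of random features, as in~\cite{RR}. The new steps are Theorem~\ref{thm:neuron}, its use to reach the sharp width, and the lower bounds.

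\subsubsection{Key technical results}
In the next four statements, $\eps_n^2\le\tau\le1/2$. The first concerns only the linearized model.

\begin{lemma}\label{lem:linear}
With probability at least $1-\err(\tau)$, the following hold for both $Q=P$ and $Q=P_n$.
\begin{itemize}
\item[(E1)] $\frac1m\sum_rP_n(\bw_r(0)^\top\tbx\ge0)\le\frac58$ and $\frac1m\sum_rQ(|\bw_r(0)^\top\tbx|\le u_0\tau)\le C\tau$.
\item[(E2)] There is $\bD^*$, the same for both $Q$, with $\|\bD^*\|\le C$ and $\|J_0\bD^*-f^*\|_Q^2\le C\tau$.
\item[(E3)] $|\langle\bxi,J_0\bv\rangle_n|\le C\sqrt\tau\,\|J_0\bv\|_n+C\tau\|\bv\|$ for all $\bv$.
\item[(E4)] $\|J_0\bv\|_P^2\le2\|J_0\bv\|_n^2+C\tau\|\bv\|^2$ for all $\bv$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:ball}
There is a constant $\Gamma\ge1$ such that, with probability at least $1-\err(\tau)$, every $\bW$ in
\[
\cB_\tau=\{\bW\colon\|\bW-\bW(0)\|^2\le m\tau^3\}
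\]
is $(\Gamma,\tau)$-regular and satisfies $\E_Pp(\bW,\bx)\le\Gamma\tau$.
\end{theorem}

The next two results are deterministic.

\begin{theorem}\label{thm:traj}
For all $\Gamma,A\ge1$ there is a constant $R=R(\Gamma,A)$ with the following property. Assume (E1)--(E3), $\Gamma\tau\le1/8$ and $\eta t\tau\le A$. If $\bW(s)$ is $(\Gamma,\tau)$-regular for all $s<t$, then
\[
\|\bD(t)\|^2+\eta\sum_{s<t}\|\zeta_s\|_n^2\le R^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:last}
Assume (E1)--(E4), the conclusion of Theorem~\ref{thm:ball}, $\Gamma\tau\le1/8$ and $m\tau^3\ge R(\Gamma,A)^2$. Then $\|\zeta_t\|_P^2\le C_A/(\eta t)$ for all $1\le t\le A/(\eta\tau)$.
\end{theorem}

Finally, we need the known equivalence of the two critical rates~\cite{RWY,YangLi}. We include a short proof, so that the constants are visibly uniform in $P$ and $d$.

\begin{lemma}\label{lem:stop}
Let $\beta\in(0,1)$ and $n\ge n_0$. With probability at least $1-\beta\exp(-cn\eps_n^2)$, we have $C_\beta^{-1}\eps_n\le\hat\eps_n\le C_\beta\eps_n$.
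\end{lemma}

\subsection{Proofs of Theorem~\ref{thm:general}, Theorem~\ref{thm:main} and Corollary~\ref{cor}}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\Gamma$ from Theorem~\ref{thm:ball}, $c_0=1/(8\Gamma)$ and $C_A\ge R(\Gamma,A)^2$. Apply Theorem~\ref{thm:last} on the events of Lemma~\ref{lem:linear} and Theorem~\ref{thm:ball}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau=\Lambda\eps_n^2$ with $\Lambda\ge1$. If $m\ge\eps_n^{-6}$ and $n$ is large, then~\eqref{eq:basic} gives $m\tau^2\ge\Lambda\eps_n^{-2}\ge c\Lambda n\eps_n^2$ and $n\eps_n^2\ge\sigma_0^2$. We can therefore fix $\Lambda$, depending on $\beta$, so that $\err(\tau)\le\frac\beta2\exp(-n\eps_n^2)$.

For $n\ge C_\beta$, \eqref{eq:basic} also gives $\tau\le c_0$ and $\eta\hat\eps_n^2\le1$. By Lemma~\ref{lem:stop} with $\beta/2$, the product $\eta\hat T\eps_n^2$ lies between two positive constants depending on $\beta$. On this event $\eta\hat T\tau\le A$ for a constant $A$ depending on $\beta$. Apply Theorem~\ref{thm:general} with this $A$.
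\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $\tau\le1/2$ we have $\sum_j\min\{\lambda_j,\tau\}\asymp\tau^{1-1/(2\alpha)}$, so $\eps_n^2\asymp n^{-2\alpha/(2\alpha+1)}$. Apply Theorem~\ref{thm:main} with $\beta=1/2$.
\end{proof}

\subsection{Proofs for Results in Section~\ref{sec:key}}
\begin{proof}[Proof of Theorem~\ref{thm:ball}]
For $\bW\in\cB_\tau$, at most $m\tau$ neurons have moved by more than $\tau$. Any other neuron can flip at $\bx$ only if $|\bw_r(0)^\top\tbx|\le u_0\tau$. So (E1) gives $\E_Qp(\bW,\bx)\le C\tau$ on $\cB_\tau$, for both $Q$.

Condition on $\bS$. By Theorem~\ref{thm:neuron} and (T1) with $x=m\tau^2$, we have $\frac1m\sum_rH(\bw_r(0))\le C\tau^2$ with probability at least $1-e^{-m\tau^2}$. Fix an initialization satisfying this and (E1). Neither event involves $\bxi$. Since $\|(J_{\bW}-J_0)^*\bg\|^2=\frac1m\sum_rG(\bw_r(0),\bD_r)^2$,
\[
\E_{\bg}\sup_{\bW\in\cB_\tau}\|(J_{\bW}-J_0)^*\bg\|^2\le\frac1m\sum_rH(\bw_r(0))+\frac{m\tau^3}{m\tau}\le C\tau^2 .
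\]
Hence the set $\{n^{-1}(J_{\bW}-J_0)\bv\colon\bW\in\cB_\tau,\ \|\bv\|\le1\}\subset\RR^n$ has Gaussian width at most $C\tau$. By~\eqref{eq:flip}, its Euclidean radius is at most $C\sqrt{\tau/n}$. Now (T2) with $x=n\tau$ gives $\sup_{\cB_\tau}\|(J_{\bW}-J_0)^*\bxi\|\le C\tau$ with probability at least $1-2e^{-n\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traj}]
Constants here may depend on $\Gamma$. At a regular point, the average fraction of active neurons on the sample is at most $\frac58+\frac18$. With~\eqref{eq:flip} and (E3), this gives
\begin{equation}\label{eq:op}
\eta\|J_{\bW}\|^2\le\tfrac34\eta u_0^2\le\tfrac32,\qquad\|J_{\bW}-J_0\|\le C\sqrt\tau,\qquad\|J_{\bW}^*\bxi\|\le C\sqrt\tau .
\end{equation}
Let $\bv_s=\bD(s)-\bD^*$ and $V_s=(1+\|\bv_s\|^2)^{1/2}$. For $s<t$, \eqref{eq:flip}, \eqref{eq:op} and (E2) give
\begin{equation}\label{eq:near}
\|\zeta_s-J_0\bv_s\|_n+\|\zeta_s-J_s\bv_s\|_n\le C\sqrt\tau\,V_s .
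\end{equation}
By (E3), \eqref{eq:near} and regularity,
\begin{equation}\label{eq:cross}
|\langle\bxi,J_0\bv_s\rangle_n|+|\langle\bxi,J_s\bv_s\rangle_n|\le C\sqrt\tau\,\|\zeta_s\|_n+C\tau V_s .
\end{equation}
By~\eqref{eq:op} and $(a+b)^2\le\frac76a^2+7b^2$, we have $\eta\|J_s^*(\zeta_s-\bxi)\|^2\le\frac74\|\zeta_s\|_n^2+C\tau$. Therefore
\begin{align*}
V_{s+1}^2-V_s^2&=-2\eta\langle\zeta_s-\bxi,J_s\bv_s\rangle_n+\eta^2\|J_s^*(\zeta_s-\bxi)\|^2\\
&\le-\frac\eta4\|\zeta_s\|_n^2+C\eta\sqrt\tau\,V_s\|\zeta_s\|_n+C\eta\tau V_s
\le-\frac\eta8\|\zeta_s\|_n^2+C\eta\tau V_s^2 .
\end{align*}
Iterating gives $V_t^2+\frac\eta8\sum_{s<t}\|\zeta_s\|_n^2\le(1+C\eta\tau)^tV_0^2\le Ce^{CA}$. Finally, $\|\bD(t)\|\le V_t+C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Constants here may depend on $A$. By induction, Theorem~\ref{thm:traj} gives $\|\bD(s)\|\le R$, and hence $\bW(s)\in\cB_\tau$, for all $s\le t$. It also gives $\eta\sum_{s<t}\|\zeta_s\|_n^2\le R^2$. Since $\cB_\tau$ is convex, all points on segments between these iterates are regular.

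Let $\bh=J_s^*(\zeta_s-\bxi)$ and $\bar J=\bar J_{\bW(s),\bW(s+1)}$, where $s<t$. By~\eqref{eq:segment}, \eqref{eq:op} and regularity,
\begin{align}
L(\bW(s+1))-L(\bW(s))&=-\eta\langle\zeta_s-\bxi,\bar J\bh\rangle_n+\frac{\eta^2}2\|\bar J\bh\|_n^2\nonumber\\
&\le-\frac\eta4\|\bh\|^2+\eta\|\bh\|\,\|(\bar J-J_s)^*(\zeta_s-\bxi)\|\nonumber\\
&\le\eta\|(\bar J-J_s)^*(\zeta_s-\bxi)\|^2\le C\eta\big(\tau\|\zeta_s\|_n^2+\tau^2\big).\label{eq:descent}
\end{align}
The last expression sums to at most $C\tau$ over $s<t$.

The quantity $E_s=\frac12\|\zeta_s\|_n^2-\langle\bxi,f_s-J_0\bD^*\rangle_n$ differs from $L(\bW(s))$ by a term that does not depend on $s$. We have $f_s-J_0\bD^*=J_0\bv_s+(\bar J_{\bW(0),\bW(s)}-J_0)\bD(s)$. So~\eqref{eq:cross} and regularity give
\[
\tfrac14\|\zeta_s\|_n^2-C\tau\le E_s\le\|\zeta_s\|_n^2+C\tau\qquad(s\le t).
\]
Some $s<t$ satisfies $\|\zeta_s\|_n^2\le R^2/(\eta t)$, and $E_t\le E_s+C\tau$ by~\eqref{eq:descent}. Since $\tau\le A/(\eta t)$, it follows that $\|\zeta_t\|_n^2\le C/(\eta t)$.

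By~\eqref{eq:flip} and (E2), $\|\zeta_t-J_0\bv_t\|_Q\le C\sqrt\tau$ for both $Q$. Then (E4) gives $\|\zeta_t\|_P\le\sqrt2\|\zeta_t\|_n+C\sqrt\tau$, which completes the proof.
\end{proof}

\section{Conclusion}
For the two-layer ReLU network~\eqref{eq:net} and targets in the RKHS of its NTK, early-stopped GD attains the risk $\mathcal O(\eps_n^2)$ under every bounded covariate distribution once $m\gtrsim\eps_n^{-6}$. The constant is independent of the dimension, and the order cannot be lowered. The obstruction is a pair of nearby clusters that the kernel separates and a narrower network does not.

\appendices
\section{Mathematical Tools}\label{app:tools}
For a positive trace-class operator $\Sigma$ with eigenvalues $\lambda_j(\Sigma)$, put
\[
\Psi_\tau(\Sigma)=\sum_j\min\{\lambda_j(\Sigma),\tau\},\qquad\cN_\tau(\Sigma)=\tr\big(\Sigma(\Sigma+\tau)^{-1}\big).
\]
Then $\Psi_\tau/(2\tau)\le\cN_\tau\le\Psi_\tau/\tau$. By Ky Fan's principle,
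\begin{equation}\label{eq:kyfan}
\Psi_\tau(\Sigma)=\min_\Pi\big\{\tau\operatorname{rank}\Pi+\tr((I-\Pi)\Sigma)\big\},
\end{equation}
where $\Pi$ ranges over orthogonal projections of finite rank. In particular, $\Psi_\tau$ is monotone and subadditive. We use the following published results, in which $x>0$ is arbitrary.

\begin{itemize}
\item[(T1)] \emph{Bernstein's inequality}~\cite[Chapter 2]{BLM}. The mean of $N$ i.i.d.\ copies of $Y\in[0,b]$ is at most $2\E Y+2bx/N$ with probability at least $1-e^{-x}$.

\item[(T2)] \emph{Talagrand's comparison inequality}~\cite[Section 8.6]{Vershynin}. Suppose that $\mathcal T\subset\RR^n$ has Gaussian width $\E\sup_{\bz\in\mathcal T}|\bg^\top\bz|\le a$ and radius $\sup_{\bz\in\mathcal T}\|\bz\|\le b$. Then $\sup_{\bz\in\mathcal T}|\bxi^\top\bz|\le C\sigma_0(a+b\sqrt x)$ with probability at least $1-2e^{-x}$.

\item[(T3)] \emph{Dudley's inequality}~\cite[Theorem 8.1.6]{Vershynin}, with the tail integrated. Let $(X_F)$ be indexed by a finite metric space with diameter at most $D$ and covering numbers $N(u)$. If each increment has sub-Gaussian norm at most a constant times the distance, then
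\[
\Big(\E\max_{F,F'}|X_F-X_{F'}|^4\Big)^{1/4}\le C\Big(D+\int_0^D\sqrt{\log N(u)}\,\mathrm du\Big).
\]

\item[(T4)] \emph{Pajor's lemma}~\cite{Pajor}. A family $\cF$ of subsets of $[n]$ shatters at least $|\cF|$ sets, counting the empty set. Here $\cF$ shatters $I$ if every subset of $I$ equals $F\cap I$ for some $F\in\cF$.

\item[(T5)] \emph{Norm comparison.} Let $\phi$ be a feature map with $\|\phi(\bx)\|\le u_0$, and let $\Sigma=\E_P\phi\phi^\top$. If $\Psi_r(\Sigma)\le nr^2$, then with probability at least $1-e^{-x}$,
\[
\|\phi^\top\bv\|_P^2\le2\|\phi^\top\bv\|_n^2+C(r+x/n)\|\bv\|^2\qquad\text{for all }\bv.
\]
This is~\cite[Theorem 3.3]{BBM} for the class $\{(\phi^\top\bv)^2\colon\|\bv\|\le1\}$. Its fixed point is at most $Cr$, by contraction and~\cite[Theorem 6.5]{BBM}.

\item[(T6)] \emph{Self-bounding functions}~\cite[Theorem 6.12]{BLM}. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$-th variable. Suppose that $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then $\Pr[Z>2\E Z+2x]\le e^{-x}$ and $\Pr[Z<\E Z/2]\le e^{-\E Z/8}$.
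\end{itemize}

\section{Detailed Proofs}\label{app:proofs}
\subsection{Proofs of Lemma~\ref{lem:linear} and Lemma~\ref{lem:stop}}
\begin{lemma}\label{lem:effdim}
Let $\varphi_1,\dots,\varphi_n$ be i.i.d.\ in a separable Hilbert space, with $\|\varphi_i\|\le u_0$. Put $\Sigma=\E\varphi_1\otimes\varphi_1$ and $\hat\Sigma=\frac1n\sum_i\varphi_i\otimes\varphi_i$. If $n\tau\ge\sigma_0^2$, then $Z=\cN_\tau(\hat\Sigma)$ satisfies the hypotheses of (T6), and $c\,\cN_\tau(\Sigma)\le\E Z\le\cN_\tau(\Sigma)$.
\end{lemma}
\begin{proof}
Let $\hat\Sigma_i=\hat\Sigma-\frac1n\varphi_i\otimes\varphi_i$ and $Z_i=\cN_\tau(\hat\Sigma_i)$. Put $q_i=\frac1n\langle\varphi_i,(\hat\Sigma_i+\tau)^{-1}\varphi_i\rangle$, so that $q_i\le u_0^2/\sigma_0^2$. The Sherman--Morrison formula gives
\[
Z=\sum_i\frac{q_i}{1+q_i},\qquad0\le Z-Z_i=\frac{\tau\|(\hat\Sigma_i+\tau)^{-1}\varphi_i\|^2}{n(1+q_i)}\le\frac{q_i}{1+q_i}.
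\]
This verifies the hypotheses of (T6). Operator convexity of the inverse gives $\E Z\le\cN_\tau(\Sigma)$ and $\E(\hat\Sigma_i+\tau)^{-1}\succeq(\Sigma+\tau)^{-1}$. By independence, $\E q_i\ge\cN_\tau(\Sigma)/n$. The lower bound follows because $q_i$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
We may assume that $m\tau^2\ge1$, since otherwise we can take $\err(\tau)\ge1$. Each average over neurons below is an average of $m/2$ i.i.d.\ terms.

(E1). Condition on $\bS$. The summands lie in $[0,1]$. In the first sum they have mean $1/2$, and Hoeffding's inequality applies. In the second they have mean at most $u_0\tau/\kappa$, because $\|\tbx\|\ge1$. Apply (T1) with $x=m\tau^2$.

(E2). By~\eqref{eq:K} and~\cite[Theorem 4.21]{SC}, we can write $f^*=\E_{\bw}[\psi_{\bw}(\cdot)^\top v(\bw)]$ with $\E\|v(\bw)\|^2\le\mu_0^2$. Let $\bar v=v\,\ind{\|v\|\le\tau^{-1/2}}$, and let $\bar f$ be the function represented by $\bar v$. Then $\sup_{\cX}|\bar f-f^*|\le u_0\mu_0^2\sqrt\tau$. Put $\bD_r^*=a_r\bar v(\bw_r(0))/\sqrt m$. By (T1) with $x=m\tau^2$, we have $\|\bD^*\|^2\le2\mu_0^2+4\tau$.

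The function $J_0\bD^*$ is an average of $m/2$ i.i.d.\ functions with mean $\bar f$, each bounded by $u_0/\sqrt\tau$. Conditionally on $\bS$, the expectation of $\|J_0\bD^*-\bar f\|_Q$ is thus at most $u_0\sqrt{2/(m\tau)}\le C\sqrt\tau$. By the bounded differences inequality, this norm exceeds its expectation by $\sqrt\tau$ with probability at most $e^{-cm\tau^2}$.

(E4). Let $T_{\bw}$ be the operator on $L^2(P)$ with kernel $\psi_{\bw}(\bx)^\top\psi_{\bw}(\bx')$. It is positive, its trace is at most $u_0^2$, and its mean is $T_K$. The matrix $\Sigma=\E_P\phi_0\phi_0^\top$ has the same nonzero eigenvalues as $\frac1m\sum_rT_{\bw_r(0)}$. Take $\Pi$ optimal in~\eqref{eq:kyfan} for $T_K$, and apply (T1) with $x=m\tau^2$ to $\tr((I-\Pi)T_{\bw})$. Together with~\eqref{eq:basic}, this gives
\[
\Psi_\tau(\Sigma)\le2\Psi_\tau(T_K)+4u_0^2\tau^2\le C'n\tau^2
\]
for a constant $C'\ge1$. Fix such an initialization, which leaves the law of the data unchanged. For $r=C'\tau$ we have $\Psi_r(\Sigma)\le C'\Psi_\tau(\Sigma)\le nr^2$. Apply (T5) with $x=n\tau$.

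(E3). For the same initialization, let $\hat\Sigma=J_0^*J_0$. By Lemma~\ref{lem:effdim} and (T6), $\cN_\tau(\hat\Sigma)\le Cn\tau$ with probability at least $1-e^{-n\tau}$. The set $\{n^{-1}J_0\bv\colon\|J_0\bv\|_n^2+\tau\|\bv\|^2\le1\}$ has radius at most $n^{-1/2}$, and its Gaussian width is
\[
\E\|(\hat\Sigma+\tau)^{-1/2}J_0^*\bg\|\le\big(\cN_\tau(\hat\Sigma)/n\big)^{1/2}\le C\sqrt\tau .
\]
Apply (T2) with $x=n\tau$, and rescale $\bv$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Apply Lemma~\ref{lem:effdim} with $\varphi_i=K_{\bx_i}$ and $\tau=\eps_n^2$, and put $q=n\tau\ge\sigma_0^2$. Then $\E Z\asymp q$. By (T6), $Z\le C_\beta q$ outside an event of probability $\frac\beta2e^{-q}$. Also, $Z\ge\E Z/2$ outside an event of probability $e^{-2cq}$. This probability is at most $\frac\beta2e^{-cq}$ if $cq\ge\log(2/\beta)$. For smaller $q$ we use $Z\ge1/2\ge q/C_\beta$, which always holds because $\Psi_\tau(\hat\Sigma)\ge\tau$. Hence $\sigma_0\hat R_K(\eps_n)/\eps_n^2$ lies between two positive constants depending on $\beta$. The empirical version of~\eqref{eq:compare} finishes the proof.
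\end{proof}

\subsection{Proof of Theorem~\ref{thm:neuron}}
Let $F(\bw,\bz)\subseteq[n]$ be the set of samples on which $\bw$ and $\bw+\bz$ have different activations. Put $\cF(\bw,\rho)=\{F(\bw,\bz)\colon\|\bz\|\le\rho\}$. This family contains $\emptyset$.

\begin{lemma}\label{lem:shatter}
For each $I\subseteq[n]$, the probability over $\bw$ that $\cF(\bw,\rho)$ shatters $I$ is at most $(\rho/\kappa)^{|I|}$.
\end{lemma}
\begin{proof}
Suppose that $I\ne\emptyset$ is shattered. For any real numbers $(c_i)_{i\in I}$, the closed ball of radius $\rho$ around $\bw$ contains a point $\bw'$ such that $\bw'^\top\tbx_i\ge0$ exactly when $c_i\ge0$. Then $\sum_ic_i\bw'^\top\tbx_i\ge0$, with strict inequality if some $c_i$ is negative.

This has two consequences. First, the vectors $(\tbx_i)_{i\in I}$ are linearly independent, since a nontrivial relation can be taken to have a negative coefficient. Second, no hyperplane strictly separates $\mathbf 0$ from the compact convex set $\{(\bw'^\top\tbx_i)_{i\in I}\colon\|\bw'-\bw\|\le\rho\}$, so this set contains $\mathbf 0$. The projection of $\bw$ onto the fixed $|I|$-dimensional span of the $\tbx_i$ therefore has norm at most $\rho$. Its $|I|$ coordinates are independent $N(0,\kappa^2)$ variables, and each lies in $[-\rho,\rho]$ with probability at most $\rho/\kappa$.
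\end{proof}

The next lemma says that a family with few shattered pairs is one-dimensional at coarse scales.

\begin{lemma}\label{lem:cover}
Let $\cF$ be a family of subsets of $[n]$ that contains $\emptyset$ and shatters exactly $k$ singletons and $\ell$ pairs. For every integer $s\ge\max\{1,\sqrt\ell\}$, the family is covered by at most $1+k/s$ Hamming balls of radius $8s$ with centers in $\cF$.
\end{lemma}
\begin{proof}
The union of $\cF$ has $k$ elements. For $j$ in this union, let $D_j$ be the intersection of all members of $\cF$ that contain $j$. Call $j$ heavy if it lies in more than $2s$ shattered pairs. There are at most $\ell/s\le s$ heavy elements.

Take $F\in\cF$ with $|F|\ge2s$, and list its elements $j$ in nonincreasing order of $|D_j|$. Let $A_F$ consist of those among the first $2s$ that are not heavy, so that $|A_F|\ge s$. We claim that $|F\triangle D_j|\le4s$ for every $j\in A_F$.

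Clearly $D_j\subseteq F$. Let $i\in F\setminus D_j$ come after $j$ in the list. If $j\in D_i$, then $D_j\subseteq D_i$, and $|D_i|\le|D_j|$ forces $i\in D_i=D_j$, a contradiction. So $j\notin D_i$ and $i\notin D_j$, which means that $\{i\}$ and $\{j\}$ are traces of $\cF$ on $\{i,j\}$. The sets $\emptyset$ and $F$ give the other two traces, and the pair is shattered. There are at most $2s$ such $i$, and fewer than $2s$ elements precede $j$. This proves the claim.

Now take a maximal subfamily with pairwise distances greater than $8s$. At most one of its members has size less than $2s$. By the claim, the sets $A_F$ of the other members are disjoint, so there are at most $k/s$ of them. By maximality, the balls around the members of this subfamily cover $\cF$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neuron}]
We have $G(\bw,\mathbf 0)=0$ and $G\le u_0\|\bg\|_n$, so $0\le H\le u_0^2$. For $\rho\ge\tau$, let $G_\rho=\sup_{\|\bz\|\le\rho}G(\bw,\bz)$. Note that $n\rho\ge\sigma_0^2$.

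\emph{Step 1: counting.} Let $k$ and $\ell$ count the singletons and pairs shattered by $\cF(\bw,\rho)$, and let $N=|\cF(\bw,\rho)|$. By Lemma~\ref{lem:shatter} and (T4),
\[
\E k\le n\rho/\kappa,\qquad\E\ell\le(n\rho/\kappa)^2,\qquad\E N\le(1+\rho/\kappa)^n\le e^{n\rho/\kappa}.
\]
By Markov's inequality, $\Pr[\log N>n\rho/\kappa+x]\le e^{-x}$. Hence $\E\log^2N\le C(n\rho)^2$. Taking $x=4\log n$ and using $\ell\log^2N\le n^4$, we also get
\[
\E[\ell\log^2N]\le(n\rho/\kappa)^2(n\rho/\kappa+4\log n)^2+1 .
\]

\emph{Step 2: chaining.} Fix $\bw$. There are signs $\varsigma_i$, depending only on $\bw$, such that
\[
G_\rho=\frac1n\max_{F\in\cF(\bw,\rho)}X_F,\qquad X_F=\Big\|\sum_{i\in F}\varsigma_ig_i\tbx_i\Big\| .
\]
The increment $|X_F-X_{F'}|$ is bounded by the norm of a centered Gaussian vector with second moment at most $u_0^2|F\triangle F'|$. Its sub-Gaussian norm is therefore at most $C|F\triangle F'|^{1/2}$, in any dimension.

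We apply (T3) with the metric $|F\triangle F'|^{1/2}$, whose diameter is at most $\sqrt k$. Put $s_0=\max\{1,\sqrt\ell\}$. For $u\ge4\sqrt{s_0}$, Lemma~\ref{lem:cover} with $s=\lfloor u^2/8\rfloor\ge u^2/16$ bounds the covering number by $1+16k/u^2$. For smaller $u$ we bound it by $N$. The entropy integral is thus at most $C\sqrt k+4\sqrt{s_0\log N}$. If $\ell=0$, then $N\le1+k$ by (T4), and the second term is at most $4\sqrt k$. Since $X_\emptyset=0$, in all cases
\[
\E_{\bg}G_\rho^4\le Cn^{-4}\big(k^2+\ell\log^2N\big).
\]
We average over $\bw$, using Step 1 and $k^2\le nk$. This gives
\begin{align*}
\E G_\tau^2&\le Cn^{-2}\big(\E k+(\E\ell\cdot\E\log^2N)^{1/2}\big)\le C\tau^2\qquad(\text{with }\rho=\tau),\\
\E G_\rho^4&\le C\big(\rho n^{-2}+\rho^4+\rho^2n^{-2}\log^2n\big).
\end{align*}

\emph{Step 3: summing over scales.} Let $\rho_j=2^j\tau$, and let $j_*$ be the first index with $\rho_j^2\ge2u_0^2\tau$. Then $\rho_{j_*}^2\le8u_0^2\tau$ and $j_*\le C\log(2n)$. If $\rho_{j-1}<\|\bz\|\le\rho_j$, then
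\[
G(\bw,\bz)^2-\|\bz\|^2/\tau\le G_{\rho_j}^2-\rho_j^2/(4\tau)\le\tau G_{\rho_j}^4/\rho_j^2 .
\]
If $\|\bz\|>\rho_{j_*}$, the left side is at most $u_0^2(\|\bg\|_n^2-2)_+$, whose mean is at most $Ce^{-cn}$. Therefore
\[
\E H\le\E G_\tau^2+\sum_{j=1}^{j_*}\frac{\tau\,\E G_{\rho_j}^4}{\rho_j^2}+Ce^{-cn}\le C\Big(\tau^2+\frac1{n^2}+\frac{\tau\log^3(2n)}{n^2}\Big)\le C\tau^2,
\]
because $1/n\le\tau/\sigma_0^2$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
\subsection{Two Nearby Clusters}
The feature map of the ReLU NTK is $\frac12$-H\"older but not Lipschitz, as Bietti and Mairal observed~\cite{BM}. A target in $\cH_K(\mu_0)$ can therefore vary by order $\sqrt\delta$ over a distance $\delta$. We will show that the trained network has slope of order $\sqrt m\,\delta$ there, plus smaller terms. To match the target it needs $m\gtrsim\delta^{-3}$.

Let $\delta\le1/8$ be small enough that $U=\{\bx\colon\|\bx\|\le2\delta\}\subseteq\cX$. Fix a unit vector $\mathbf e$, and put $\bx_\pm=\pm\delta\mathbf e$. For $0\le\varrho\le\min\{\delta/100,1/n\}$, let $P_{\delta,\varrho}$ be the law of $\bx_\pm+\bz$, with a uniform sign and $\bz$ uniform on the ball of radius $\varrho$. By~\eqref{eq:K}, for $\bx,\bx'\in U$,
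\begin{equation}\label{eq:holder}
\|K_{\bx}-K_{\bx'}\|^2=\tfrac12\|\bx-\bx'\|^2+\tfrac1\pi\,\tbx^\top\tbx'\,\angle(\tbx,\tbx')\le\|\bx-\bx'\|,
\end{equation}
where we used $\angle(\tbx,\tbx')\le\|\bx-\bx'\|$. For the pair $\bx_\pm$ the angle is $2\arctan\delta$, so $\|K_{\bx_+}-K_{\bx_-}\|^2\ge\delta/2$. In both proofs the target is
\[
f^*=\mu_0\,\frac{K_{\bx_+}-K_{\bx_-}}{\|K_{\bx_+}-K_{\bx_-}\|}.
\]
For a distribution $Q$, let $\Sigma_Q=\E_QK_{\bx}\otimes K_{\bx}$. Its nonzero eigenvalues are those of $T_K$ on $L^2(Q)$. Projecting onto the span of $K_{\bx_\pm}$ in~\eqref{eq:kyfan} and using~\eqref{eq:holder}, we get
\begin{equation}\label{eq:cluster}
\Psi_\tau(\Sigma_{P_{\delta,\varrho}})\le2\tau+1/n .
\end{equation}
Below we write $\bw_r=(\bom_r,b_r)$, where $b_r$ is the bias.

\begin{lemma}\label{lem:slope}
Suppose that no neuron outside a set $I\subseteq[m]$ flips at any point of $U$, and that
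\begin{equation}\label{eq:slope}
\Big(\sum_{r=1}^m\|\bom_r-\bom_r(0)\|^2\Big)^{1/2}+\frac1{\sqrt m}\sum_{r\in I}\|\bom_r(0)\|\le\frac{\mu_0}{8\sqrt\delta}.
\end{equation}
Then $\|f(\bW,\cdot)-f^*\|_{P_{\delta,\varrho}}^2\ge\mu_0^2\delta/64$.
\end{lemma}
\begin{proof}
Let $\|\bz\|\le\varrho$. By~\eqref{eq:holder},
\[
f^*(\bx_++\bz)-f^*(\bx_-+\bz)\ge\mu_0\big(\sqrt{\delta/2}-2\sqrt\varrho\big)\ge\mu_0\sqrt\delta/2 .
\]
The corresponding difference for the network is the integral of $m^{-1/2}\sum_ra_r\iota_r\mathbf e^\top\bom_r$ over a segment of length $2\delta$ in $U$. Here $\iota_r$ is the activation indicator, and we write $\iota_r^0$ for its initial value. Decompose
\[
\iota_r\bom_r=\iota_r(\bom_r-\bom_r(0))+(\iota_r-\iota_r^0)\bom_r(0)+\iota_r^0\bom_r(0).
\]
The last terms cancel in pairs, so~\eqref{eq:slope} bounds the integrand. The network difference is thus at most $\mu_0\sqrt\delta/4$. The errors at $\bx_\pm+\bz$ then differ by at least $\mu_0\sqrt\delta/4$, and the mean of their squares is at least $\mu_0^2\delta/64$.
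\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower1}}
\begin{proof}
Let $\delta=\theta\min\{m^{-1/3},(\eta T)^{-2/3}\}$, where the small constant $\theta$ is chosen last. Then
\begin{equation}\label{eq:theta}
\delta\le\theta,\qquad\max\{1,\sqrt m\,\delta,\eta T\delta\}\le\sqrt{\theta/\delta}.
\end{equation}
Take $P=P_{\delta,\varrho}$ with $\varrho>0$. By~\eqref{eq:basic} and~\eqref{eq:cluster}, $\eps_n^2\asymp1/n$. It remains to verify the hypotheses of Lemma~\ref{lem:slope} for all $t\le T$.

Choose a constant $Y$ such that $\|\by\|_n\le Y$ with probability at least $0.98$. Since the sample lies in $U$, \eqref{eq:GD} gives
\begin{equation}\label{eq:omega}
\|\bom_r(t)-\bom_r(0)\|\le\frac{2\delta\eta}{\sqrt m}\sum_{s<t}\|f_s-\by\|_n .
\end{equation}

\emph{Widths $m\ge m_0$, for a large constant $m_0$.} Put $B=4(Y+2)$, $\Omega=B+Y+2$ and $h_r=2\delta\|\bom_r(0)\|+m^{-1/2}$. Define
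\[
I=\{r\colon|b_r(0)|\le h_r+B/\sqrt m\},\qquad I_+=\{r\notin I\colon b_r(0)>0\},\qquad q=|I_+|/m .
\]
The variables $b_r(0)$ and $\bom_r(0)$ are independent. By Markov's and Hoeffding's inequalities, for large $m_0$ and small $\theta$, with probability at least $0.95$,
\begin{equation}\label{eq:I}
\frac1m\sum_{r\in I}\big(1+\|\bom_r(0)\|\big)\le C(\delta+m^{-1/2}),\qquad\frac14\le q\le\frac34 .
\end{equation}
Let $\chi_t=-\eta\sum_{s<t}\langle f_s-\by,1\rangle_n$. We show by induction that $|\chi_t|\le B$ and $\|f_t-\by\|_n\le\Omega$ for $t\le T$. Assume the first bound at all times $s\le t$ and the second at all times $s<t$.

By~\eqref{eq:theta} and~\eqref{eq:omega}, for $s\le t$ and $\bx\in U$,
\[
|(\bom_r(s)-\bom_r(0))^\top\bx|\le m^{-1/2},\qquad\text{so}\qquad|\bom_r(s)^\top\bx|\le h_r .
\]
A neuron with $b_r(s)<-h_r$ is therefore inactive on $U$ and does not move. A neuron with $b_r(s)>h_r$ is active on all of $U$, and its bias changes by $a_r(\chi_{s+1}-\chi_s)/\sqrt m$. It follows that no neuron outside $I$ flips on $U$ up to time $t$, and that $b_r(t)=b_r(0)+a_r\chi_t/\sqrt m$ for $r\in I_+$.

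Now let $r\in I$. One step changes its bias by at most $2\Omega/\sqrt m$. A maximal run of times with $b_r>h_r$ thus starts at a value of at most $h_r+(2\Omega+B)/\sqrt m$, and within the run the bias changes by at most $2B/\sqrt m$. Hence $b_r(t)\le h_r+(2\Omega+3B)/\sqrt m$.

The initial contributions of $I_+$ to the network cancel in pairs. For $\bx\in U$ we obtain
\[
|f_t(\bx)-q\chi_t|\le1+\frac1{\sqrt m}\sum_{r\in I}\Big(2h_r+\frac{2\Omega+3B}{\sqrt m}\Big)\le1+C(\sqrt m\,\delta+1)(\delta+m^{-1/2})\le2,
\]
by~\eqref{eq:theta} and~\eqref{eq:I}, for large $m_0$ and small $\theta$. So $\|f_t-\by\|_n\le\Omega$. Since $\eta<2$, we have $|1-\eta q|\le1-\eta/4$, and hence
\[
|\chi_{t+1}|\le(1-\eta/4)B+\eta(Y+2)=B .
\]
This completes the induction. By~\eqref{eq:omega} and~\eqref{eq:I}, the left side of~\eqref{eq:slope} is at most $C(\eta T\delta+\sqrt m\,\delta+1)\le C\sqrt{\theta/\delta}$, as required for small $\theta$.

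\emph{Widths $m<m_0$.} Take $I=[m]$. With probability at least $0.95$ we have $\|\bW(0)\|\le C$. Homogeneity gives $J_s\bW(s)=f_s$, and $\|J_s\|\le u_0$. Hence
\[
\|\bW(s+1)\|^2\le\|\bW(s)\|^2-\eta(2-\eta u_0^2)\|f_s-\by\|_n^2+2\eta Y\|f_s-\by\|_n .
\]
Summing gives $\eta\sum_{s<t}\|f_s-\by\|_n^2\le C(1+\eta T)$ for $t\le T$. By the Cauchy--Schwarz inequality, $\eta\sum_{s<t}\|f_s-\by\|_n\le C(1+\eta T)$. By~\eqref{eq:omega}, the left side of~\eqref{eq:slope} is again at most $C(1+\eta T\delta)\le C\sqrt{\theta/\delta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower2}}
\begin{proof}
\emph{Step 1: the distribution.} Let $P=\frac12(P_0+P_{\delta,\varrho})$. By~\eqref{eq:kyfan} and~\eqref{eq:cluster},
\[
\tfrac12\Psi_\tau(\Sigma_{P_0})\le\Psi_\tau(\Sigma_P)\le\Psi_\tau(\Sigma_{P_0})+2\tau+1/n .
\]
At $\tau=\eps_{0,n}^2$ the two bounds have the same order, by~\eqref{eq:basic}. So~\eqref{eq:compare} gives $\eps_n\asymp\eps_{0,n}$, uniformly in $\delta$. If $\varrho=0$, the added operator has rank two, and $\frac12\lambda_j(\Sigma_{P_0})\le\lambda_j(\Sigma_P)\le\frac12\lambda_{j-2}(\Sigma_{P_0})$ for $j\ge3$. This preserves a polynomial EDR. Taking $\varrho>0$ preserves absolute continuity. The rest of the proof covers both choices.

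Set $\delta=M'\eps_{0,n}^2$, with a constant $M'\ge1$ so large that $\delta\ge\max\{1,128M/\mu_0^2\}\eps_n^2$. Choose a constant $A\ge1$ with $M/\eps_n^2\le A/\delta$. Let $m=2\lceil\theta\delta^{-3}\rceil$ for a small constant $\theta$, so that $c_M=\theta/M'^3$. As $n\to\infty$ we have $\delta\to0$, $n\delta\ge\log n$ and $m\delta^2\to\infty$.

\emph{Step 2: typical events.} Each event below has probability tending to one. First, (E1)--(E3) hold with $\tau=\delta$. Second, let
\[
I=\big\{r\colon|b_r(0)|\le2\delta\|\bom_r(0)\|+u_0\delta\ \text{ or }\ \|\bw_r(0)\|\le\sqrt\delta\big\}.
\]
Since $d+1\ge2$, the first two moments of $(1+\|\bom_r(0)\|)\ind{r\in I}$ are at most $C\delta$. Chebyshev's inequality gives
\begin{equation}\label{eq:I2}
\sum_{r\in I}\big(1+\|\bom_r(0)\|\big)\le Cm\delta .
\end{equation}
Third, let $\nu(\bw,\bw')$ be the fraction of samples on which $\bw$ and $\bw'$ have different activations. In fixed dimension there are at most $n^C$ pairs of activation patterns. A union bound over these pairs and over the coordinates gives, for all $\bw,\bw'$,
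\begin{equation}\label{eq:vc}
\Big\|\frac1n\sum_i\xi_i\big(\psi_{\bw}(\bx_i)-\psi_{\bw'}(\bx_i)\big)\Big\|^2\le C\nu(\bw,\bw')\frac{\log n}n\le C\nu(\bw,\bw')\,\delta .
\end{equation}

Call a time $s$ \emph{good} if $\|\bD_r(s)\|\le\delta$ for all $r\notin I$. At a good time, each neuron outside $I$ has activation $\ind{b_r(0)>0}$ on all of $U$. Moreover, (E1) and~\eqref{eq:I2} give $\E_{P_n}p(\bW(s),\bx)\le C\delta$, and then~\eqref{eq:vc} gives $\|(J_s-J_0)^*\bxi\|\le C\delta$. So $\bW(s)$ is $(\Gamma',\delta)$-regular for a constant $\Gamma'$. Let $R=R(\Gamma',A)$ be the constant of Theorem~\ref{thm:traj}.

Let $\nu_0>0$ be a constant, to be chosen in terms of $R,A,\theta$. Since $P_0$ gives no mass to hyperplanes, compactness of the unit sphere yields $\gamma>0$ such that $P_0(|\bv^\top\tbx|\le2u_0\gamma)\le\nu_0$ for all unit vectors $\bv$. Slabs form a class of finite VC dimension. By the uniform law of large numbers, each of these slabs therefore contains at most $\nu_0n$ samples outside $U$.

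Finally, partition each of the two open hemispheres $\{b>0\}$ and $\{b<0\}$ into finitely many cells of positive measure and diameter at most $\gamma$. By the law of large numbers and~\eqref{eq:I2}, each cell contains the initial directions of at least $c_\gamma m$ neurons outside $I$.

\emph{Step 3: every $t\le A/(\eta\delta)$ is good.} Suppose that all $s<t$ are good. By Theorem~\ref{thm:traj}, $\|\bD(t)\|\le R$ and $\eta\sum_{s<t}\|\zeta_s\|_n\le R\sqrt{A/\delta}$.

Take $r,r'\notin I$ whose initial directions lie in one cell, and let $\bv$ be a point of that cell. For $s<t$, both $\bw_r(s)/\|\bw_r(0)\|$ and $\bw_{r'}(s)/\|\bw_{r'}(0)\|$ are within $\gamma+\sqrt\delta\le2\gamma$ of $\bv$. The two neurons thus have the same activation outside the slab of $\bv$. They also agree on $U$, so $\nu(\bw_r(s),\bw_{r'}(s))\le\nu_0$. By~\eqref{eq:GD}, the Cauchy--Schwarz inequality and~\eqref{eq:vc},
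\[
\|a_r\bD_r(t)-a_{r'}\bD_{r'}(t)\|\le\frac{C\sqrt{\nu_0}}{\sqrt m}\,\eta\sum_{s<t}\big(\|\zeta_s\|_n+\sqrt\delta\big)\le C\sqrt{\nu_0/\theta}\,(R\sqrt A+A)\,\delta\le\frac\delta2,
\]
where the last inequality fixes $\nu_0$. Since $\|\bD(t)\|\le R$, we can choose $r'$ in the cell with $\|\bD_{r'}(t)\|\le R/\sqrt{c_\gamma m}$. This is $\mathcal O(\delta^{3/2})$, and so at most $\delta/2$ for large $n$. Hence $t$ is good.

\emph{Step 4: the risk.} For all $t\le A/(\eta\delta)$, no neuron outside $I$ flips on $U$. By~\eqref{eq:I2}, the left side of~\eqref{eq:slope} is at most $R+C\sqrt m\,\delta\le R+C\sqrt{\theta/\delta}$, where $C$ does not depend on $\theta$. For small $\theta$ and large $n$, Lemma~\ref{lem:slope} gives $\|f_t-f^*\|_P^2\ge\mu_0^2\delta/128\ge M\eps_n^2$.
\end{proof}

\end{document}
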